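\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prior}{\pi_{\mathrm{p}}}
\newcommand{\Df}{\mathcal{D}_f}
\newcommand{\Leg}{\overline{\mathcal{D}}_f^{\,*}}
\newcommand{\tD}{\tilde{\Delta}_f}
\newcommand{\dd}{\mathrm{d}}

\title{Change of measure through a shifted Fenchel--Young inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Picard-Weibel and Guedj proved that the Fenchel--Young change-of-measure
inequality for an $f$-divergence can be sharpened by an explicit correction
when $1/f''$ is concave. Their proof rests on the duality formula for
$f$-entropies. We show that the sharpened inequality follows from the
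unsharpened one, evaluated at an explicit shift. The proof consists of one
second derivative in one real variable and one use of Jensen's inequality.
We also give a short proof of their formula for the Legendre transform of an
$f$-divergence, without their differentiability and integrability
assumptions.
\end{abstract}

\section{Introduction}

A PAC-Bayes bound must hold for every posterior at once, although
concentration is only available under a prior fixed in advance
\citep[see][]{alquier2024}. Change-of-measure inequalities connect the two.
They bound the posterior mean of a function $D$, typically a generalisation
gap, by a moment of $D$ under the prior plus a divergence. For the
Kullback--Leibler (KL) divergence the moment is exponential
\citep{csiszar1975,donsker1975}. Other divergences accommodate heavier tails
\citep{begin2016,alquier2018,ohnishi2021}.

\citet{pwg} treat all $f$-divergences together. Their main inequality
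(Theorem~3 of that paper, which contains its Theorem~2) has two parts:
\begin{itemize}
\item a basic bound, valid for every convex $f$ and every shift $c\in\R$,
whose moment term is $\prior[f^*(D-c)]+c$;
\item a corrected bound, valid when $1/f''$ is concave, in which an explicit
non-negative quantity is subtracted from this moment term.
\end{itemize}
They also show (Theorem~1) that, under regularity assumptions, the best
shift gives the exact Legendre transform of the divergence.

The difficulty lies in the corrected bound. It is deduced there from the
duality formula for $f$-entropies \citep[Lemma~14.2]{blm2013}, which belongs
to the theory of \citet{latala2000} and \citet{chafai2004}. The proof of that
formula in \citet[Lemma~1]{bblm2005} interpolates between two random
variables, differentiates under the expectation, applies the Cauchy--Schwarz
and Jensen inequalities, and removes two truncations by dominated
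convergence. A change of variable and an extension argument are then needed
to reach the corrected bound. The shortest alternative we know of goes
through the joint convexity of the Bregman divergence of $f$ in its two
arguments \citep{bauschke2001,chafai2006}.

In this paper we use neither result. We show that the corrected bound at $c$
is implied by the basic bound at
\[
c^+=c+f'(m)-f'(1),\qquad m=\prior[{f^*}'(D-c)].
\]
The comparison of these two bounds does not involve the posterior. It reduces
to Jensen's inequality for a function of one variable, whose concavity is the
tangent-line inequality for $1/f''$. No truncation or smoothing is needed,
and the conclusion is slightly stronger than the original one. The closest
earlier idea is an averaging result of \citet{laude2022} in optimisation,
discussed in Remark~\ref{rmk:related}.

Our three theorems are numbered like those of \citet{pwg}. The proof of the
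main inequality occupies Sections~\ref{sec:basic}, \ref{sec:regular}
and~\ref{sec:temperature}, and does not depend on Section~\ref{sec:best}.

\section{Notation}

We fix a probability measure $\prior$ on a measurable space $\mathcal{H}$ and
write $\pi[X]=\int X\,\dd\pi$. Throughout,
\begin{itemize}
\item $D:\mathcal{H}\to\R$ is measurable and bounded below, so that
$\pi[D]\in(-\infty,+\infty]$ for every probability measure $\pi$;
\item $f:[0,\infty)\to\R$ is convex, with $f(1)=0$;
\item $g=f^*$ is the Legendre transform of $f$, that is,
$g(y)=\sup_{x\ge0}\{xy-f(x)\}$.
\end{itemize}
The function $g$ is convex and non-decreasing, and the choice $x=1$ gives
$g(y)\ge y$. The $f$-divergence is
$\Df(\pi,\prior)=\prior[f(\dd\pi/\dd\prior)]\in[0,+\infty]$ if
$\pi\ll\prior$, and $+\infty$ otherwise. Its Legendre transform is
\[
\Leg(D)=\sup\{\pi[D]-\Df(\pi,\prior)\;:\;\Df(\pi,\prior)<\infty\},
\]
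where $\pi$ ranges over probability measures. The moment term at shift $c$ is
\[
\Phi(c)=\prior[g(D-c)]+c\in(-\infty,+\infty].
\]

\section{Shifted bounds on the Legendre transform}

\subsection{The basic bound}\label{sec:basic}

Let $\pi$ have density $Z$ with respect to $\prior$. The definition of $g$
gives the Fenchel--Young inequality $Z(D-c)\le g(D-c)+f(Z)$. Integrating it,
we get
\begin{equation}\label{eq:basic}
\pi[D]\le\Phi(c)+\Df(\pi,\prior)\qquad\text{for all }c\in\R.
\end{equation}
This is trivially true when $\pi$ has no density, and the same proof applies
if $f$ is allowed to take the value $+\infty$.

\subsection{The best shift}\label{sec:best}

Nothing is lost in \eqref{eq:basic} if $c$ is well chosen. This duality goes
back to \citet{bental1987}; see also \citet{agrawal2021}. The proof below is
the classical construction of a Lagrange multiplier from a supporting line
\citep[Chapter~8]{luenberger1969}, and we claim no novelty for that idea.
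Applying it to simple functions avoids both differentiating $g$ and solving a
normalisation equation.

\begin{theorem}[Exact Legendre transform]\label{thm:exact}
We have
\begin{equation}\label{eq:exact}
\Leg(D)=\min_{c\in\R}\Phi(c).
\end{equation}
Suppose moreover that $f$ is continuous at $0$, and that $T=g'(D-c^*)$ exists
and satisfies $\prior[T]=1$. Then $c^*$ attains the minimum, and the measure
$\pi^*$ with density $T$ attains the supremum defining
$\Leg(D)$.\footnote{It can happen that $\pi^*[D]$ and $\Df(\pi^*,\prior)$ are
both infinite. Their difference is then read as $\prior[TD-f(T)]$, as it is
in the proof of \citet{pwg}. Formula \eqref{eq:exact} does not rely on this
convention.}
\end{theorem}

\begin{proof}
Write $S=\Leg(D)$. By \eqref{eq:basic}, $S\le\Phi(c)$ for all $c$, so we may
assume $S<\infty$. Then $D$ is integrable, because $\prior[D]\le S$. For
$t>0$, let
\[
V(t)=\sup\{\prior[ZD-f(Z)]\;:\;Z>0\text{ simple},\ \prior[Z]=t\}>-\infty.
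\]
The function $V$ is concave because $f$ is convex, and $V(1)\le S<\infty$.
It is therefore finite and has a supporting line at $1$: for some $c\in\R$,
$V(t)\le S+c(t-1)$ for all $t>0$. In other words,
\[
\prior[Z(D-c)-f(Z)]+c\le S\qquad\text{for every simple }Z>0.
\]
Enumerate the positive rationals as $q_1,q_2,\dots$, and let $Z$ select at
each point the first maximiser of $q(D-c)-f(q)$ among $q_1,\dots,q_n$. As
$n\to\infty$ the integrand increases to $g(D-c)$, since $f$ is continuous on
$(0,\infty)$ and $f(0)\ge f(0+)$. Monotone convergence gives $\Phi(c)\le S$,
which proves \eqref{eq:exact}.

For the second statement, integrating the tangent inequality
$g(D-c)\ge g(D-c^*)+(c^*-c)T$ gives $\Phi(c)\ge\Phi(c^*)$ for all $c$.
Integrating the Fenchel--Young equality $T(D-c^*)-f(T)=g(D-c^*)$ then gives
$\prior[TD-f(T)]=\Phi(c^*)=S$.
\end{proof}

\begin{remark}[On the integrability assumption]
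\citet{pwg} obtain \eqref{eq:exact} when $f$ and $g$ are differentiable and
$1\le\prior[g'(D-c_1)]<\infty$ for some $c_1$. They conjecture that
$\Leg(D)=\infty$ if $\prior[g'(D-c)]=\infty$ for every $c$. This follows from
\eqref{eq:exact}. Indeed $g(y+1)\ge g(y)+g'(y)\ge y+g'(y)$ and $D$ is bounded
below, so $\Phi$ is then identically $+\infty$.
\end{remark}

\subsection{An explicit shift for regular $f$}\label{sec:regular}

Call $f$ \emph{regular} if it is twice differentiable on $(0,\infty)$ and
$h=1/f''$ is finite and concave there. We extend $h$ and $f'$ to $0$ by their
right limits, so that $h(0)\in[0,\infty)$ and $f'(0)\ge-\infty$. Since the
positive function $h$ lies below an affine function,
$f'(x)=f'(1)+\int_1^x 1/h$ tends to $+\infty$ with $x$. The supremum defining
$g(y)$ is thus attained where $f'(x)=y$ if $y>f'(0)$, and is approached as
$x\to0$ otherwise. Hence $g$ is finite and continuously differentiable, with
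\begin{equation}\label{eq:inverse}
g'=(f')^{-1}\ \text{ on }(f'(0),\infty),\qquad
g'=0\ \text{ on }(-\infty,f'(0)],\qquad
g(f'(1))=f'(1).
\end{equation}

\begin{lemma}\label{lem:concave}
If $f$ is regular, then for every $s\in\R$ the function
\[
G(t)=g(f'(t)+s)-g(f'(t))
\]
is concave on $(0,\infty)$, and hence on $[0,\infty)$ if $f'(0)$ is finite.
\end{lemma}

\begin{proof}
All derivatives are taken from the right. Put $z=z(t)=g'(f'(t)+s)$. By
\eqref{eq:inverse}, $z'=h(z)/h(t)$ where $f'(t)+s\ge f'(0)$, and $z'=0$
elsewhere. In both cases $h(t)z'\le h(z)$. Therefore
\[
G'(t)=\frac{z-t}{h(t)},\qquad
G''(t)\le\frac{h(z)-h(t)-(z-t)h'(t)}{h(t)^2}\le0,
\]
because the concave function $h$ lies below its tangents. Being continuous
with a non-positive right derivative, $G'$ is non-increasing.
\end{proof}

For a measurable function $Y$ with $m=\prior[g'(Y)]$, the correction of
\citet{pwg} is
\[
\tD(Y)=
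\begin{cases}
g(f'(m))-f'(m)&\text{if }m<\infty,\\
0&\text{otherwise.}
\end{cases}
\]
It is non-negative since $g(y)\ge y$. Note that $g'$ can vanish only if
$f'(0)$ is finite, so the value $m=0$ causes no difficulty.

\begin{theorem}[The correction is achieved by a shift]\label{thm:shift}
Let $f$ be regular and $c\in\R$. If $m=\prior[g'(D-c)]$ is finite, then
$c^+=c+f'(m)-f'(1)$ satisfies
\begin{equation}\label{eq:descent}
\Phi(c^+)\le\Phi(c)-\tD(D-c).
\end{equation}
Consequently,
\begin{equation}\label{eq:corrected}
\Leg(D)\le\inf_{c\in\R}\bigl\{\prior[f^*(D-c)]-\tD(D-c)+c\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\Phi(c)<\infty$. Set $Y=D-c$, $T=g'(Y)$ and $s=f'(1)-f'(m)$.
By \eqref{eq:inverse}, $f'(T)=\max(Y,f'(0))$ and $g(f'(T))=g(Y)$. As $g$ is
non-decreasing,
\[
g(Y+s)\le g(f'(T)+s)=g(Y)+G(T).
\]
Lemma~\ref{lem:concave} and Jensen's inequality give
\[
\prior[G(T)]\le G(m)=f'(1)-g(f'(m))=s-\tD(Y).
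\]
Hence $\prior[g(Y+s)]-s\le\prior[g(Y)]-\tD(Y)$. Adding $c$ to both sides
gives \eqref{eq:descent}, since $c^+=c-s$. For \eqref{eq:corrected}, apply
\eqref{eq:basic} at $c^+$ if $m<\infty$, and at $c$ otherwise.
\end{proof}

\begin{remark}
Since $\tD\ge0$, Theorem~\ref{thm:exact} shows that \eqref{eq:corrected} is
always an equality.
\end{remark}

\begin{remark}[The duality formula as a by-product]\label{rmk:duality}
Let $B(x,t)=f(x)-f(t)-(x-t)f'(t)$ be the Bregman divergence of $f$. The
Fenchel--Young inequality for the pair $(x,f'(t)+s)$ reads
$B(x,t)\ge sx-G(t)$, with equality when $s=f'(x)-f'(t)$. For positive
integrable $Z$ and $T$, take $s=f'(\prior[Z])-f'(\prior[T])$. Then
\[
\prior[B(Z,T)]\ge s\,\prior[Z]-G(\prior[T])=B(\prior[Z],\prior[T]).
\]
This is the inequality to which \citet{bblm2005} reduce the duality formula
for $f$-entropies. So Lemma~\ref{lem:concave} also proves, without
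truncation, the result quoted in the original argument.
\end{remark}

\begin{remark}[Related ideas]\label{rmk:related}
We have $-G(t)=\inf_x\{B(x,t)-sx\}$, a Bregman envelope of a linear function
\citep[see][]{wang2022}. Together with Remark~\ref{rmk:duality}, this shows
that Lemma~\ref{lem:concave} is a dual form of the joint convexity of $B$,
which is known to be equivalent to the concavity of $1/f''$
(\citealp{bauschke2001}; \citealp[Theorem~4.4]{chafai2006}). The saving comes
from eliminating the variable $x$, which stands for the posterior density,
before any convexity is checked. Convexity in two variables is then replaced
by the sign of a single derivative.

\citet{laude2022} start from joint convexity and prove that their anisotropic
descent inequality is preserved by averaging. Inequality \eqref{eq:descent}
is a scalar counterpart of that result for the average $\Phi$, and
$c\mapsto c^+$ is a step of their preconditioned gradient method. What we add
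is the direct proof, and the observation that the decrease guaranteed by this
step is exactly $\tD$.
\end{remark}

\subsection{Adding the temperature}\label{sec:temperature}

The main inequality now follows by scaling.

\begin{theorem}[\citealp{pwg}]\label{thm:main}
For every probability measure $\pi$, every $\lambda>0$ and every $c\in\R$,
\begin{equation}\label{eq:main1}
\pi[D]\le\lambda\prior\bigl[f^*(\lambda^{-1}(D-c))\bigr]
+c+\lambda\Df(\pi,\prior).
\end{equation}
If $f$ is regular, then
\begin{equation}\label{eq:main2}
\pi[D]\le\lambda\prior\bigl[f^*(\lambda^{-1}(D-c))\bigr]
-\lambda\tD(\lambda^{-1}(D-c))+c+\lambda\Df(\pi,\prior).
\end{equation}
\end{theorem}

\begin{proof}
Apply \eqref{eq:basic} and \eqref{eq:corrected} to the function $D/\lambda$
at the shift $c/\lambda$, and multiply by $\lambda$.
\end{proof}

\begin{remark}[A misprint]
In \citet{pwg}, \eqref{eq:main2} is printed without the factor $\lambda$ in
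front of $\tD$, although the factor is present when the inequality is
applied. For $\lambda\ge1$ the printed form follows from \eqref{eq:main2}.
For $\lambda<1$ it is false: with $f(x)=x\log x$, $\pi=\prior$ and $D=c=0$,
it reads $0\le(\lambda-1)/e$.
\end{remark}

\section{Consequences for learning theory}

\subsection{PAC-Bayes bounds with a data-dependent shift}

Let $R\ge0$ and $\tilde R\ge0$ be the empirical and true risks, let $f$ be
regular, and take $D=\lambda^{-1}\max(\tilde R-R,0)$. Fix $c$, and set
$c^+=c$ if $m=\infty$. The shift $c^+$ depends on the data but not on the
posterior. So if $\Phi(c^+)\le Q_\delta$ with probability at least
$1-\delta$, then \eqref{eq:basic} gives, on the same event and for all $\pi$,
\[
\pi[\tilde R]\le\pi[R]+\lambda Q_\delta+\lambda\Df(\pi,\prior).
\]
By \eqref{eq:descent}, any high-probability bound on the corrected moment
term can serve as $Q_\delta$.

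\subsection{The shift for standard divergences}

Table~\ref{tab:shifts} lists the quantities of Theorem~\ref{thm:shift} for
the usual regular generators.

\begin{table}[ht]
\centering
\caption{Shifts and corrections, with $y_+=\max(y,0)$ and $1/p+1/q=1$.}
\label{tab:shifts}
\medskip
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|c|}\hline
Divergence & $f(x)$ & $g(y)$ & $c^+-c$ & $\tD$\\\hline\hline
KL & $x\log x$ & $e^{y-1}$ & $\log m$ & $m-1-\log m$\\\hline
Power, $1<p\le2$ & $x^p-1$ & $1+(p-1)(y_+/p)^q$ & $p(m^{p-1}-1)$
 & $(p-1)m^p-pm^{p-1}+1$\\\hline
Pearson $\chi^2$ & $x^2-1$ & $1+y_+^2/4$ & $2(m-1)$ & $(m-1)^2$\\\hline
\end{tabular}
\end{table}

For KL, the function $G(t)=(e^s-1)t$ is linear, so \eqref{eq:descent} is an
equality. Moreover $c^+=\log\prior[e^D]-1$ is the best shift, whatever the
value of $c$. This explains why the corrected bound returns the
Csisz\'ar--Donsker--Varadhan formula at every $c$.

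For other divergences \eqref{eq:descent} can be strict. With Pearson's
$\chi^2$, $D=0$ and $c=1$, the basic moment term is $2$, the corrected one is
$1$, and $\Phi(c^+)=1/4$.

\section{Perspectives}

The step $c\mapsto c^+$ can be repeated. Every iterate gives a valid bound by
\eqref{eq:basic}, and these bounds never increase by \eqref{eq:descent}. For
regular $f$, this is a natural way to approximate the best shift, a problem
raised by \citet{pwg}. We have not studied the speed of this iteration, nor
the concentration of the resulting moment terms.

\section{Conclusion}

Both change-of-measure inequalities of \citet{pwg} come from the
Fenchel--Young inequality at a suitable shift. The best shift is the slope of
a supporting line, and it gives the exact Legendre transform. When $1/f''$ is
concave, Jensen's inequality shows that the explicit shift $c^+$ already
gains the whole correction $\tD$.

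\begin{thebibliography}{99}
\small

\bibitem[Agrawal and Horel(2021)]{agrawal2021}
R.~Agrawal and T.~Horel. Optimal bounds between $f$-divergences and integral
probability metrics. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Alquier(2024)]{alquier2024}
P.~Alquier. User-friendly introduction to PAC-Bayes bounds.
\emph{Foundations and Trends in Machine Learning}, 17(2), 2024.

\bibitem[Alquier and Guedj(2018)]{alquier2018}
P.~Alquier and B.~Guedj. Simpler PAC-Bayesian bounds for hostile data.
\emph{Machine Learning}, 107(5):887--902, 2018.

\bibitem[Bauschke and Borwein(2001)]{bauschke2001}
H.~H. Bauschke and J.~M. Borwein. Joint and separate convexity of the Bregman
distance. In \emph{Inherently Parallel Algorithms in Feasibility and
Optimization and their Applications}, pages 23--36. Elsevier, 2001.

\bibitem[B\'egin et~al.(2016)]{begin2016}
L.~B\'egin, P.~Germain, F.~Laviolette and J.-F. Roy. PAC-Bayesian bounds
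based on the R\'enyi divergence. In \emph{AISTATS}, 2016.

\bibitem[Ben-Tal and Teboulle(1987)]{bental1987}
A.~Ben-Tal and M.~Teboulle. Penalty functions and duality in stochastic
programming via $\phi$-divergence functionals. \emph{Mathematics of
Operations Research}, 12(2):224--240, 1987.

\bibitem[Boucheron et~al.(2005)]{bblm2005}
S.~Boucheron, O.~Bousquet, G.~Lugosi and P.~Massart. Moment inequalities for
functions of independent random variables. \emph{Annals of Probability},
33(2):514--560, 2005.

\bibitem[Boucheron et~al.(2013)]{blm2013}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A
Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Chafa\"{\i}(2004)]{chafai2004}
D.~Chafa\"{\i}. Entropies, convexity, and functional inequalities.
\emph{Journal of Mathematics of Kyoto University}, 44(2):325--363, 2004.

\bibitem[Chafa\"{\i}(2006)]{chafai2006}
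D.~Chafa\"{\i}. Binomial-Poisson entropic inequalities and the $M/M/\infty$
queue. \emph{ESAIM: Probability and Statistics}, 10:317--339, 2006.

\bibitem[Csisz\'ar(1975)]{csiszar1975}
I.~Csisz\'ar. $I$-divergence geometry of probability distributions and
minimization problems. \emph{Annals of Probability}, 3(1):146--158, 1975.

\bibitem[Donsker and Varadhan(1975)]{donsker1975}
M.~D. Donsker and S.~R.~S. Varadhan. Asymptotic evaluation of certain Markov
process expectations for large time, I. \emph{Communications on Pure and
Applied Mathematics}, 28(1):1--47, 1975.

\bibitem[Lata{\l}a and Oleszkiewicz(2000)]{latala2000}
R.~Lata{\l}a and K.~Oleszkiewicz. Between Sobolev and Poincar\'e. In
\emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics
1745, pages 147--168. Springer, 2000.

\bibitem[Laude and Patrinos(2022)]{laude2022}
E.~Laude and P.~Patrinos. Anisotropic proximal gradient. arXiv:2210.15531,
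2022 (revised 2024).

\bibitem[Luenberger(1969)]{luenberger1969}
D.~G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem[Ohnishi and Honorio(2021)]{ohnishi2021}
Y.~Ohnishi and J.~Honorio. Novel change of measure inequalities with
applications to PAC-Bayesian bounds and Monte Carlo estimation. In
\emph{AISTATS}, 2021.

\bibitem[Picard-Weibel and Guedj(2022)]{pwg}
A.~Picard-Weibel and B.~Guedj. Change of measure through the Legendre
transform. arXiv:2202.05568, 2022. Theorem numbers refer to the version with
this title.

\bibitem[Wang and Bauschke(2022)]{wang2022}
X.~Wang and H.~H. Bauschke. The Bregman proximal average. \emph{SIAM Journal
on Optimization}, 32(2), 2022. arXiv:2108.11440.

\end{thebibliography}
\end{document}
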